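# Complete Detection of Uniform Assignments in First-Order MPE

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical variable can be removed from a relational model when some *MPE* (Most Probable Explanation) does not depend on it. Apsel and Brafman find such variables by fusing parfactors, and the later single occurrence rule finds them by counting occurrences. Both methods give only sufficient conditions. This paper gives an exact condition for parfactor models with inequality constraints. It determines whether a set of logical variables can be removed for all potentials, including potentials that vary with the remaining variables. The condition covers every fusion order, also removes overlapping variables, and is tested in polynomial time for bounded arity. When removed variables are constrained to differ from one another, it requires their domains to meet an explicit size bound. We show that some such requirement is unavoidable: without one, exact detection is undecidable.

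## 1 Introduction

Parfactor models [10] and Markov logic networks [11] describe large factor networks by a few first-order templates. Lifted MPE algorithms work on these templates directly [4].

Apsel and Brafman [1] observed that an MPE is often *uniform* along some argument positions, which can then be deleted before inference begins. Their main result is that a symbolic procedure, based on anchoring and fusion, finds such positions and that deleting them preserves the MPE. The outcome depends on how parfactors are fused, and they leave the best choice open.

Later work avoided fusion. Sarkhel et al. [12] treated models whose atoms share no variables. Mittal et al. [8] introduced the *single occurrence* rule, which removes a class of logical variables if no formula contains two of its members. The rule was reformulated for constrained models in [9] and extended to marginal MAP in [14]. To our knowledge, all earlier table-independent criteria for uniformity require one variable of the class per formula, and none comes with a converse.

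This paper replaces these criteria with a characterization. Under inequality constraints, one variable per formula is neither necessary nor sufficient. We give three symbolic conditions and prove the following.

- If they hold, and the removed domains meet an explicit bound, some MPE is uniform. No bound is needed unless two removed variables are constrained to differ.
- If one fails, there are potentials for which no MPE is uniform.
- They capture the result of every fusion sequence, and also reductions that no fusion sequence finds. A maximal set satisfying them can be computed without reading tables or domain sizes.
- Below the bound, the domain sizes at which a reduction is valid can reproduce any first-order spectrum.

Our results concern reductions that delete whole logical variables and do not inspect table entries. Rules that use the content of the formulas, such as the tautology rule of [8], are complementary.

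Several ingredients have precedents. Copying one slice of an optimal assignment over the others is the idea behind [1; 8]. Its randomized form is an inverse fractional homomorphism, which Carbonnel et al. [3] use to characterize equivalence of *ground* optimization problems. Our description of objects by tuples modulo permutations resembles the representation of nominal sets [2]. The random colorings we construct are 1-dependent in the sense of Holroyd and Liggett [5], and are built from the polynomials of Shearer [15; 13]. Jaeger [6] used spectra to obtain lower bounds for lifted inference.

We first fix the model and walk through three examples. The definitions, the characterization and the algorithm follow, and then the case of small domains. The Appendix contains the full proofs of the two main propositions.

## 2 Background

### 2.1 Model Representation

A model is a finite set of parfactors. A parfactor $g$ has logical variables $L_g$, a constraint $C_g$, a list of atoms $A_g$ and a non-negative table. We write it as $\phi:\alpha_1,\dots,\alpha_m\mid C_g$. We assume the following.

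- **(N1)** Atoms contain no constants and no repeated variables. Every variable occurs in an atom and has a finite domain.
- **(N2)** $L_g$ is partitioned into *groups*, and $C_g$ consists of the inequalities $X\ne Y$ between distinct members of a group. The members of a group share a domain, which is at least as large as the group.
- **(N3)** All atoms with the same predicate have the same argument domains and the same inequalities between their arguments.

This is the completely shattered normal form of [1; 7] for inequality constraints. Constants and repeated arguments are absorbed into predicate names, and excluded constants are taken out of the domains.

A binding of some variables is *legal* if it violates no inequality. A *grounding* of $g$ is a legal binding of all of $L_g$. By (N2), all legal bindings of a given set of variables have the same positive number of extensions to groundings.

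The *structure* of a model is what remains when ranges, tables and domain sizes are ignored. Throughout, $\ell$ is the largest number of variables in a parfactor and $a$ is the largest arity.

### 2.2 Classes and Uniform Assignments

A *position* is a predicate together with an argument index. Connect two positions if some variable of some parfactor occurs at both. The connected components are the *classes*, as in [8].

We use $U$ for a union of classes. Positions in $U$, and the variables occurring at them, are *removed*. All others are *kept*. An assignment is *$U$-uniform* if it gives equal values to ground atoms that have the same predicate and the same kept arguments.

### 2.3 First-Order MPE

The letter $\eta$ always denotes a legal binding of the kept variables of a parfactor. We allow a separate table $\phi_{g,\eta}$ for each $\eta$. Such *indexed* tables can express arbitrary evidence on atoms whose arguments are all kept. Tables are *ordinary* if they do not depend on $\eta$. An MPE is an assignment $v$ maximizing

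$$w(v)=\prod_g\ \prod_\eta\ \prod_{\theta\supseteq\eta}\phi_{g,\eta}\big(v(A_g\theta)\big),\tag{1}$$

where $\theta$ ranges over groundings of $g$.

For given domain sizes, $U$ is **safe** if, for all finite ranges and all indexed tables, some MPE is $U$-uniform.

The *uniform assignment reduction* (UAR) of [1] deletes the removed positions and variables. It raises the tables of $g$ to the power $e_g$, the number of groundings that extend any one $\eta$. By (1), assignments of the reduced model correspond bijectively to $U$-uniform assignments of the same weight. So when $U$ is safe, UAR preserves the MPE weight, and each MPE of the reduced model expands to an MPE of the original. Our task is to recognize the safe sets.

## 3 Walk-through: Reductions That Fusion Misses

### 3.1 Overlapping Variables

In the following model, whether two people know each other is related to the movies they like:

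$$\phi:\ likes(P,M),\ likes(P',M'),\ knows(P,P')\ \mid\ P\ne P'.$$

All four variables lie in the overlap set of [1], so that procedure removes none of them. Neither class is single occurrence. Nevertheless, $M$ and $M'$ can be removed.

Take an MPE, and draw a movie $\sigma(p)$ uniformly and independently for each person $p$. Overwrite the row $likes(p,\cdot)$ with the value of $likes(p,\sigma(p))$. For $p\ne p'$ the pair $(\sigma(p),\sigma(p'))$ is uniform, so the expected log-weight is unchanged. Some outcome is therefore an MPE with constant rows. The reduced model is

$$\phi^{|M|^2}:\ likes'(P),\ likes'(P'),\ knows(P,P')\ \mid\ P\ne P'.$$

After $knows$ is maxed out factor by factor, only the histogram of $likes'$ matters. In the Boolean case, $|P|+1$ candidates remain.

We call $P$ the *key* of $M$. One random choice is made for each value of the key, and we call the objects that receive these choices *tokens*.

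### 3.2 Inequalities between Removed Variables

Add the constraint $M\ne M'$. The same argument works with a random injection $\sigma$, provided that $|M|\ge|P|$.

This requirement is necessary. Let the values of $likes$ be movies, and let $\phi$ be 1 if its two $likes$ values differ and 0 otherwise. The assignment $likes(p,m)=m$ has weight 1. An assignment of positive weight with constant rows is an injection from people to movies. In general, choosing $\sigma$ amounts to coloring a graph on the tokens.

### 3.3 Multiple Parfactors

Consider the following model on a domain of size $n\ge3$:

$$\phi_1:p(X),q(Y)\mid X\ne Y,\qquad \phi_2:q(Y),r(Z)\mid Y\ne Z,\qquad \phi_3:p(X),r(Z).$$

An overlap-free fusion in normal form would impose $X\ne Z$, and so lose factors of $\phi_3$. Instead, draw $x$ and $z$ uniformly and independently, and then draw $y$ uniformly outside $\{x,z\}$. Each parfactor sees a uniformly random grounding, so all three variables can be removed. We thus need only a joint distribution with the correct marginals. It need not come from a fused parfactor.

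## 4 Formal Definitions

### 4.1 Keys and Tokens

A *key system* for $U$ gives each position $s\in U$ a set $K(s)$ of kept positions of the same predicate, subject to one requirement. Suppose a removed variable $X$ occurs at position $s$ of atom $\alpha$ and at position $s'$ of atom $\alpha'$ in the same parfactor. Then the variables of $\alpha$ at $K(s)$ must be exactly the variables of $\alpha'$ at $K(s')$.

We denote this set of variables by $key(X)$. Matching equal variables gives a bijection $K(s)\to K(s')$, called a *step* from $s$ to $s'$. A composition of steps is a *transport*.

Empty keys always form a key system. The *maximal keys* are computed as follows. Initially, $K(s)$ contains all kept positions of its predicate. As long as there are $X,\alpha,s,\alpha',s'$ as above and an $i\in K(s)$ whose variable in $\alpha$ does not occur in $\alpha'$ at $K(s')$, delete $i$ from $K(s)$. The result is a key system. By induction on the deletions, it contains every other key system.

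Consider the pairs $(s,b)$ in which $s\in U$ and $b$ is a legal binding of $K(s)$. Identify $(s,b)$ with $(s',b\circ\gamma^{-1})$ for every transport $\gamma$ from $s$ to $s'$. The equivalence classes are the **tokens**.

A removed variable $X$ and a binding $\eta$ determine a token $\tau(X,\eta)$, read off from any atom containing $X$. By the definition of a step, the choice of atom does not matter. With empty keys, the tokens are just the classes in $U$.

**Example 4.1.** In $\phi:r(X,Y,Z),r(X,Z,Y)\mid Y\ne Z$, remove $X$. Its maximal key is $\{Y,Z\}$, and one step exchanges the two key positions. The tokens are the unordered pairs $\{y,z\}$.

### 4.2 Admissible Sets

The pair $(U,K)$ is **admissible** if the following conditions hold.

- **(A1)** For every $g$ and $\eta$, distinct removed variables of $g$ have distinct tokens.
- **(A2)** Let $X,X'$ be distinct removed variables of $g$, and let $Z,Z'$ be distinct removed variables of $g'$, where possibly $g'=g$. Suppose $\tau(X,\eta)=\tau(Z,\eta')$ and $\tau(X',\eta)=\tau(Z',\eta')$ for some $\eta,\eta'$. If $C_g$ contains $X\ne X'$, then $C_{g'}$ contains $Z\ne Z'$.
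- **(A3)** If $C_g$ contains $X\ne Y$ with $X$ removed and $Y$ kept, then $Y\in key(X)$.

We call $U$ admissible if it is admissible with its maximal keys.

**Example 4.2.** In a model without constraints, (A2) and (A3) are vacuous. Binding all kept variables of each class to one constant shows that (A1) is exactly single occurrence.

**Example 4.3.** In $\phi_1:p(X),q(Y)\mid X\ne Y$ and $\phi_2:p(X),q(Y)$, both classes are single occurrence, but removing them violates (A2).

### 4.3 The Token Graph

Let $(U,K)$ be admissible. For all $g$ and $\eta$, consider the tokens of each two distinct removed variables. They form an *edge* if the variables are constrained to differ, and a *free pair* otherwise. By (A2), no pair is both. The edges define the *token graph* $H$.

The *palette* of $\tau(X,\eta)$ is $dom(X)$ minus the values that $\eta$ gives to the kept members of the group of $X$. By (A3) and (N3), these values can be read from the pair $(s,b)$, and steps preserve them. The palette thus depends only on the token. Adjacent tokens come from one group, so all tokens in a connected component of $H$ have the same palette.

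A component **has room** if at least one of the following holds.

- **(R1)** Its palette is at least as large as its number of tokens.
- **(R2)** It contains no free pair and can be properly colored from its palette.

An isolated token always has room.

## 5 Exact Simplification of First-Order MPE

### 5.1 Characterizing Uniform Assignments

**Proposition 1.** *If $(U,K)$ is admissible and every component of its token graph has room, then $U$ is safe. In particular, UAR preserves the MPE.*

*Proof outline.* The full proof is in the Appendix. We construct one random coloring of the tokens that induces a uniformly random extension of every $\eta$ in every parfactor. Reading an MPE through this coloring gives a $U$-uniform assignment with the same expected log-weight. □

**Proposition 2.** *Let every domain have more than $\ell$ elements, and give $U$ its maximal keys.*

1. *If $U$ is not admissible, it is not safe. Ranges of size at most $2^a$ suffice to show this.*
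2. *If (A1) or (A2) fails, there are also ranges and ordinary tables for which no MPE is $U$-uniform.*
3. *If $U$ is admissible but $H$ has no proper coloring from its palettes, then $U$ is not safe.*

*Proof outline.* The full proof is in the Appendix. Tables can force a label to be copied between atoms that share a variable. Because the keys are maximal, a uniform assignment must then use a single label for each token. Each violation gives a way to reward assignments that do not. □

The number of tokens is at most $N_U=\sum_{s\in U}\prod_{i\in K(s)}|dom(i)|$, which involves only the domains of kept positions. A palette omits fewer than $a$ constants. Taking maximal keys, we obtain the characterization.

**Corollary 3.** *Let every domain have more than $\ell$ elements. Suppose that every removed variable constrained to differ from another removed variable has a domain of size at least $N_U+a$. Then $U$ is safe if and only if it is admissible. If no inequality joins a removed variable to a kept one, the equivalence also holds when only ordinary tables are allowed.*

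In particular, the single occurrence rule is complete for models without constraints. Section 3.2 shows that the bound in (R1) cannot be lowered, even by one.

Indexed tables are needed for the necessity of (A3). In $\phi:p(X),q(Y)\mid X\ne Y$, removing $X$ alone violates (A3), although with ordinary tables both variables can be removed.

### 5.2 Detection Algorithm

Connect two classes if some parfactor has an inequality between their variables, and call the connected components *clusters*. A cluster is *good* if:

- none of its classes has two variables in one parfactor, and
- no two of its classes occur together with an inequality in one parfactor and without one in another.

With empty keys, (A1)–(A3) say exactly that $U$ is a union of good clusters. Let $U_0$ be the union of all good clusters.

For general keys, we test (A1) and (A2) by unification. Two tokens $\tau(X,\eta)$ and $\tau(Z,\eta')$ are equal exactly when some transport matches their key values. For a given transport, this is a system of equations between variables of the same class.

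For (A1), we form these equations within one copy of a parfactor. For (A2), we use two transports and disjoint copies of $g$ and $g'$, with $X,X'$ constrained and $Z,Z'$ unconstrained. We report a violation if some such system can be unified without merging two variables that must differ.

Every actual violation is reported. Conversely, if all domains have at least $2\ell$ elements, a reported violation is realized by giving distinct constants to the merged sets of variables.

---

**Algorithm 1:** CLOSE-AND-TEST

**input:** a structure and a union of classes $U$
**output:** an admissible superset of $U$, or *fail*

1. Compute the maximal keys of $U$.
2. If (A3) fails at a kept variable $Y$, add the class of $Y$ to $U$ and go to step 1.
3. If unification reports a violation, return *fail*. Otherwise return $U$.

---

**Algorithm 2:** DETECT-MAXIMAL-REDUCTION

**input:** a structure
**output:** an admissible set

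1. Set $U\leftarrow U_0$.
2. For each class $\Gamma$ in turn, run Algorithm 1 on $U\cup\Gamma$. If it succeeds, replace $U$ by its result.
3. Return $U$.

---

**Proposition 4.** *The returned sets are admissible at all domain sizes. If all domains have at least $2\ell$ elements, Algorithm 1 returns the least admissible superset of its input and fails only if none exists. Algorithm 2 then returns an inclusion-maximal admissible set containing $U_0$.*

*Proof.* Let $U\subseteq U'$, let $(U',K')$ be admissible, and let $K$ be the maximal keys of $U$. The restriction of $K'$ to $U$ is a key system for $U$, so $K'(s)\subseteq K(s)$ for $s\in U$. Steps for $K$ restrict to steps for $K'$. Hence equal $K$-tokens give equal $K'$-tokens, and $(U,K)$ inherits (A1) and (A2).

If (A3) fails for $(U,K)$ at $X\ne Y$, then $Y$ is also outside the $K'$-key of $X$. So $Y$ must be removed by $U'$. Taking $U=U'=U_0$ with $K'$ empty shows that $U_0$ is admissible.

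It follows that step 2 of Algorithm 1 never leaves an admissible superset of the input. If such a superset exists, step 3 succeeds. Finally, a class rejected by Algorithm 2 lies in no admissible superset of the current set, and hence in none of any later set. □

Domain sizes enter only afterwards, when room is checked. If the final set lacks room, Proposition 1 can still be applied to an earlier set or to smaller keys. For $U_0$ with empty keys, it suffices that each cluster's domain is at least as large as its number of classes.

#### 5.2.1 Comparison with Fusion

By a fusion we mean the following. The variables of each given parfactor are mapped injectively into the fused parfactor, whose constraint satisfies (N2) and restricts to each given constraint.

**Proposition 5.** *Let $U$ be the set of positions left unanchored by the detection procedure of [1], under any sequence of fusions. With empty keys, $U$ is admissible and every component satisfies (R2). In particular, $U\subseteq U_0$.*

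*Proof.* Alignment anchors a position in all atoms or in none, and anchoring a variable anchors all its positions. Thus $U$ is a union of classes. The effect scope of a variable contains its whole group, which gives (A3).

At termination, the parfactors share no predicates and have no overlaps. Each class in $U$ is therefore represented by a single variable of a single final parfactor. Injectivity gives (A1), and the restriction property gives (A2).

Adjacent classes are represented by distinct variables of one final group. So each component is properly colored by the variables of one group, and a group is no larger than its domain. The members of a free pair are represented in different groups, and hence lie in different components. □

No search over fusion orders is therefore needed to identify the candidate positions, since $U_0$ contains the result of each order. The improvement is strict: fusion removes nothing from any of the three models in Section 3.

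### 5.3 Complexity Analysis

Classes, clusters and maximal keys are computed in polynomial time. There are at most $a!$ transports between any two positions, and they can be listed by closing the set of steps under composition. Each unification involves at most two transports. Both algorithms therefore take $(a!)^2$ times a polynomial in the size of the structure. They read neither tables nor domain sizes, and never construct $H$.

## 6 UA under Small Domains

One might hope for a better symbolic test that needs no assumption about room. We show that none exists.

**Proposition 6.** *From a relational first-order sentence $\psi$, one can compute a structure, an admissible set $U$ and a number $n_0$ with the following property. Let the kept variables range over $n\ge n_0$ constants and the removed variables over $n+5$ constants. Then $U$ is safe if and only if $\psi$ has a model of size $n$. The same holds for ordinary tables. Consequently, it is undecidable whether $U$ is safe for all sufficiently large $n$.*

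*Proof.* By naming subformulas with new predicates, we may assume that $\psi$ is a conjunction of sentences of the forms $\forall\bar x(\lambda_1\vee\lambda_2\vee\lambda_3)$ and $\forall\bar x\exists y\,R(\bar x,y)$, where the $\lambda_i$ are literals. This preserves the sizes of its models. Grounding over a set $D$ of size $n$ gives clauses whose literals are indexed by $J=\{1,2,3\}$ or by $J=D$.

We build a graph $H_n$. Start with a clique on the $n+5$ vertices $D\sqcup\{1,2,3,\top,\bot\}$, which name the colors. Any other vertex can be restricted to a list of colors by joining it to the clique vertices outside that list. Add the following vertices.

- Each ground literal has a vertex with list $\{\top,\bot\}$, adjacent to its complement. A ground equality literal is represented by the clique vertex giving its truth value.
- Each ground clause has a selector with list $J$. For each $j\in J$, it also has a vertex $u_j$ with list $\{j,\bot\}$, adjacent to the selector and to the $j$-th literal.

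If the selector has color $j$, then $u_j$ has color $\bot$, so the $j$-th literal has color $\top$. Conversely, if the $j$-th literal is true, color the selector $j$, color $u_j$ with $\bot$, and color every other $u_i$ with $i$. Thus $H_n$ is $(n+5)$-colorable exactly when $\psi$ has a model of size $n$.

The vertices form finitely many families indexed by tuples over $D$. Adjacency depends only on the families and on the equalities between indices. After splitting families, we may assume that no index tuple has repeated entries.

Give each family a predicate $p(X,\bar Y)$. For each pattern of adjacency, add a parfactor on $p(X,\bar Y),p'(X',\bar Y')$, in which $\bar Y$ and $\bar Y'$ share variables as the pattern prescribes. The index variables form one group, and $\{X,X'\}$ forms another. Let $U$ consist of the first positions, and put $n_0=\ell$.

Each removed variable occurs in one atom, so its maximal key is the whole index and all steps are trivial. The tokens are the vertices of $H_n$, and the token graph is $H_n$. Condition (A1) holds because $H_n$ has no loops. There are no free pairs and no inequalities between removed and kept variables, so (A2) and (A3) hold too.

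If $H_n$ is $(n+5)$-colorable, then $U$ is safe by (R2). Otherwise, let every range be the removed domain, and let every table be 1 on unequal values and 0 on equal ones. The assignment $p(x,\bar y)=x$ has weight 1, while every $U$-uniform assignment has weight 0.

Finally, finite satisfiability is undecidable for relational sentences without equality [16]. By duplicating elements, such a sentence has a finite model exactly when it has models of all sufficiently large sizes. □

## 7 Conclusion

We characterized the sets of logical variables that can be removed from a constrained parfactor model without inspecting its tables, subject to an explicit bound on the removed domains. Replacing fusion by a random coloring of tokens removes the dependence on fusion order and allows overlapping variables to be eliminated. Detection remains a symbolic preprocessing step that can precede any MPE engine.

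Our counterexamples use ranges that may be larger than Boolean, so models restricted to Boolean predicates might admit further reductions. Maximal admissible sets need not be unique, and we have not studied which one leads to the fastest inference.

## Appendix – Proofs of Propositions 1 and 2

### A. A Random Coloring

**Lemma 7.** *A graph with at most $q$ vertices has a random proper $q$-coloring with the following property. On every vertex set that induces a disjoint union of cliques, the coloring is uniform over the proper colorings of that set.*

*Proof.* For a vertex set $A$, define

$$I_A(z)=\sum_{\substack{T\subseteq A\\ T\text{ independent}}}\ \prod_{u\in T}(-z_u),\qquad \Omega_A=\{z\in[0,\infty)^A: I_B(z)>0\text{ for all }B\subseteq A\}.$$

Since $I_{\{u\}}=1-z_u$, the region $\Omega_A$ is bounded. Write $N[S]$ for the set $S$ together with its neighbors. For $u\in A$,

$$I_A=I_{A\setminus\{u\}}-z_u\,I_{A\setminus N[u]}.\tag{2}$$

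For $S\subseteq A$, let $D_S=\prod_{u\in S}(-\partial/\partial z_u)$. Then $D_SI_A$ equals $I_{A\setminus N[S]}$ if $S$ is independent, and 0 otherwise. For $x:A\to\{1,\dots,q\}$, put

$$\mu_A(x)=\int_{\Omega_A}\ \prod_{c=1}^q \big(D_{x^{-1}(c)}I_A\big)(z)\,dz,\qquad \mu_\emptyset=1.$$

This function is non-negative, vanishes on improper colorings, and is invariant under permutations of the colors. If $A$ splits into parts $A_1,A_2$ with no edge between them, both the integrand and the region factor. Hence $\mu_A=\mu_{A_1}\otimes\mu_{A_2}$.

We claim that summing $\mu_A$ over the color of one vertex $u$ gives $\mu_{A\setminus\{u\}}$. Fix a coloring $y$ of $A\setminus\{u\}$, and set

$$\Phi=\prod_{c=1}^q D_{y^{-1}(c)}I_A.$$

By the product rule, the integrands of the $q$ extensions of $y$ sum to $-\partial\Phi/\partial z_u$.

Every point of $\Omega_A$ projects into $\Omega_{A\setminus\{u\}}$. Fix a point of the latter. By (2), each $I_B$ with $u\in B\subseteq A$ is affine in $z_u$, with a positive value at 0 and a negative slope. So the fiber of $\Omega_A$ over this point is an interval $[0,t)$ with $t>0$.

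At $z_u=t$, all the $I_B$ are non-negative and one of them is zero. By (2), at this point $I_B$ cannot increase as $B$ grows. Therefore $I_A=0$ there. The coloring $y$ leaves some color unused, since $|A|-1<q$. Hence $I_A$ is a factor of $\Phi$, and $\Phi$ vanishes at $z_u=t$. It follows that

$$\int_0^t-\frac{\partial\Phi}{\partial z_u}\,dz_u=\Phi\big|_{z_u=0}=\prod_{c=1}^q D_{y^{-1}(c)}I_{A\setminus\{u\}}.$$

Integrating over $\Omega_{A\setminus\{u\}}$ proves the claim.

The $\mu_A$ are therefore probability distributions, and they are the marginals of the distribution on the whole graph. On a clique, color symmetry makes the marginal uniform over proper colorings. Factorization extends this to disjoint unions of cliques. □

### B. Proof of Proposition 1

Color the components of $H$ independently, each from its own palette. Under (R1), use Lemma 7. Under (R2), apply a uniformly random permutation of the palette to a fixed proper coloring. Call the resulting coloring $\sigma$.

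Fix $g$ and $\eta$, and let $F$ be the set of tokens of the removed variables. By (A1), these variables correspond bijectively to $F$. By (A2), the edges of $H$ inside $F$ are exactly their inequalities. Thus $F$ induces a disjoint union of cliques, and its proper colorings from the palettes correspond to the groundings $\theta\supseteq\eta$.

A component with no free pair meets $F$ in a clique, on which a randomly permuted coloring is uniform. Lemma 7 gives uniformity in the other components. By independence, the grounding $\theta_{\sigma,\eta}$ that extends $\eta$ by

$$X\mapsto\sigma(\tau(X,\eta))$$

is uniform among the $e_g$ extensions of $\eta$.

For a ground atom $x$, form $h_\sigma(x)$ by replacing the argument at each removed position $s$ with the color of the token of $(s,x|_{K(s)})$. Then $h_\sigma(x)$ depends only on the predicate and the kept arguments of $x$. Moreover,

$$h_\sigma(\alpha\theta)=\alpha\theta_{\sigma,\eta}\qquad\text{for all }\alpha\in A_g\text{ and }\theta\supseteq\eta.$$

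In particular, $h_\sigma(x)$ is a legal ground atom.

Let $v$ be an MPE. If $w(v)=0$, every assignment is an MPE and we are done. Otherwise all ground factors are positive under $v$. The assignment $v\circ h_\sigma$ is $U$-uniform, and

$$\mathbb E\log w(v\circ h_\sigma)=\sum_{g,\eta}e_g\,\mathbb E\log\phi_{g,\eta}\big(v(A_g\theta_{\sigma,\eta})\big)=\sum_{g,\eta}\ \sum_{\theta\supseteq\eta}\log\phi_{g,\eta}\big(v(A_g\theta)\big)=\log w(v).$$

Some outcome of $\sigma$ therefore gives a $U$-uniform MPE. □

### C. Maximal Keys

A *slot* is a pair $(x,s)$ consisting of a ground atom and one of its removed positions. Its token is that of $(s,x|_{K(s)})$. We consider two ways in which slots can be joined:

- **(a)** they are occupied by the same variable in one ground factor;
- **(b)** they have the same position, and their ground atoms have the same kept arguments.

Let $\approx_0$ be the equivalence generated by (a), and let $\approx_1$ be the one generated by (a) and (b). Slots related by $\approx_0$ hold the same constant.

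**Lemma 8.** *If the keys are maximal and all domains have more than $\ell$ elements, then slots with the same token are related by $\approx_1$.*

*Proof.* We first show that $(x,s)\approx_1(x',s)$ whenever $x$ and $x'$ differ at a single position $i\notin K(s)$. If $i$ is removed, this is (b). For kept $i$, we use induction on the order of deletions in Section 4.1.

Suppose $i$ was deleted because of $X,\alpha,s,\alpha',s'$, and let $Y$ be the variable at position $i$ of $\alpha$. As the domains have more than $\ell$ elements, there are groundings $\theta,\theta'$ that differ only at $Y$ and satisfy $\alpha\theta=x$ and $\alpha\theta'=x'$. Then

$$(x,s)\approx_0(\alpha'\theta,s')\approx_1(\alpha'\theta',s')\approx_0(x',s).$$

The middle relation is an equality if $Y$ is absent from $\alpha'$. Otherwise $Y$ occupies a position deleted earlier from $K(s')$, and the induction hypothesis applies.

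Next, suppose $x$ and $x'$ agree on $K(s)$. We turn $x$ into $x'$ by correcting one argument at a time. If the required constant is held by another member of the same group, that member is itself still incorrect, and we first move it to an unused constant. All these changes are legal and lie outside $K(s)$. So the $\approx_1$-class of a slot depends only on $(s,x|_{K(s)})$.

Finally, consider a step applied to $(s,b)$. Extend $b$ to a grounding of the parfactor that defines the step. By (a), this grounding joins a slot representing $(s,b)$ to a slot representing its image. Composing steps proves the lemma. □

### D. Proof of Proposition 2

**Part 1.** Let the value of a ground atom be a tuple of bits, one for each of its slots. Start with tables that are 0 on entries giving some removed variable different bits in two atoms, and 1 elsewhere. Below we change some of the 1s to 0 or to 2. If both changes apply to an entry, it becomes 0.

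In a $U$-uniform assignment of positive weight, bits agree across (a) and (b). By Lemma 8, each token then has a single bit. For a constant $o$, let $v_o$ be the assignment giving bit 1 to exactly the slots that hold $o$. In each case below, we show that $w(v_o)\ge2$, while every $U$-uniform assignment has weight at most 1.

*Suppose (A1) fails at $g,\eta,X,X'$.* In $\phi_{g,\eta}$, put 2 where $X$ has bit 1 and $X'$ has bit 0. A uniform assignment of positive weight never uses these entries. Extend $\eta$ so that $X$ and $X'$ differ, and let $o$ be the value of $X$. Then $v_o$ uses a 2 and no 0.

*Suppose (A2) fails at $g,\eta,X,X'$ and $g',\eta',Z,Z'$.* In $\phi_{g,\eta}$, put 0 where $X$ and $X'$ both have bit 1. In $\phi_{g',\eta'}$, put 2 where $Z$ and $Z'$ both have bit 1. A uniform assignment that uses a 2 also uses a 0.

The variables $Z$ and $Z'$ have the same domain and lie in different groups. Choose $o$ in this domain outside the values of $\eta'$. Some extension of $\eta'$ has $Z=Z'=o$, so $v_o$ uses a 2. It uses no 0, because $X$ and $X'$ never both hold $o$.

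*Suppose (A3) fails at $X\ne Y$ in $g$.* Take any grounding $\theta\supseteq\eta$, and let $o=X\theta$. Changing the value of $Y$ to $o$ gives another legal binding $\eta'$ of the kept variables. Since $Y\notin key(X)$, we have $\tau(X,\eta')=\tau(X,\eta)$.

Where $X$ has bit 1, put 2 in $\phi_{g,\eta}$ and 0 in $\phi_{g,\eta'}$. Again, a uniform assignment that uses a 2 also uses a 0. The assignment $v_o$ uses a 2 at $\theta$. It uses no 0, because no extension of $\eta'$ has $X=o$.

**Part 2.** We first define a parfactor $g^*$ and two sets $E_0\subsetneq E_1$ of its groundings.

If (A1) fails at $g,\eta,X,X'$, let $g^*=g$. Let $E_j$ contain the groundings under which the slots of $X$ and $X'$ are related by $\approx_j$. By Lemma 8, an extension of $\eta$ in which $X$ and $X'$ differ lies in $E_1\setminus E_0$.

If instead (A2) fails, use the notation of Part 1 and let $g^*=g'$. Put $\theta'$ in $E_j$ if there is a grounding $\theta$ of $g$ such that the slots of $Z,Z'$ under $\theta'$ are $\approx_j$-related to those of $X,X'$ under $\theta$, respectively. An extension of $\eta'$ with $Z=Z'$ lies in $E_1$ by Lemma 8. It is not in $E_0$, since $X$ and $X'$ always hold different constants.

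Now let the range of each predicate be the set of its own ground atoms. For every parfactor $f$, set $\phi_f(A_f\theta)=1$ for all groundings $\theta$, and set all other entries to 0. By (N1), distinct groundings give distinct entries. Then lower $\phi_{g^*}(A_{g^*}\theta)$ to $1/2$ for each $\theta\in E_0$. These tables are ordinary, and the identity assignment has weight $2^{-|E_0|}$.

Let $h$ be a $U$-uniform assignment of positive weight. For each grounding $\theta$ of each parfactor, there is a grounding $h\theta$ such that $h(\alpha\theta)=\alpha(h\theta)$ for all its atoms $\alpha$. So the map $(x,s)\mapsto(h(x),s)$ preserves (a). By uniformity, it identifies slots joined by (b).

This map therefore sends $\approx_1$-related slots to $\approx_0$-related slots. Hence $\theta\in E_1$ implies $h\theta\in E_0$, and

$$w(h)\le2^{-|E_1|}<2^{-|E_0|}.$$

No $U$-uniform assignment is an MPE.

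**Part 3.** Let the value of a ground atom be a tuple of constants, one for each of its slots. Let $\phi_{g,\eta}$ be 1 on the entries obtained by reading the removed arguments of a grounding $\theta\supseteq\eta$, and 0 elsewhere. Assigning to each ground atom its own removed arguments gives weight 1.

By Lemma 8, a $U$-uniform assignment of positive weight would give one constant to each token. The tables would make this a proper coloring of $H$ from its palettes, and no such coloring exists. □
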